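# Stochastic Averaging in Linear Extremum Seeking Loops with Distinct Delays: A Sharp Criterion and a Four-Delay Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for stochastic extremum seeking with delays replace fast random gains by their means. This paper determines when that step gives the right rate for linear loops with a Brownian dither. A rate of the average system is inherited in mean square at high dither frequency if a spectral radius, built from the atoms of the averaged impulse response, is below one. It is lost if that radius is above one. Finite-gain predictor loops with a fixed inverse-Hessian estimate pass this test, with or without a low-pass filter. Their high-gain versions are transport PDEs with a random boundary matrix. Under a positivity or nondegeneracy condition, the almost sure exponent of such a system converges to the free energy of a directed polymer. Suppose also that the average system has a simple dominant mode that involves every channel and is excited by the noise. Then, for small noise, averaging gives both the almost sure and the mean-square rate exactly if and only if at least four delays are rationally independent. This threshold applies to the high-gain extremum seeking loop with a small gradient step and a generic Hessian.

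## 1 Introduction

Stochastic extremum seeking control (ESC) optimizes an unknown map by correlating its output with a random dither [1]. Predictor feedback makes ESC usable under long delays [2]. Silva, Pellanda and Oliveira [3] combine the two in a Newton scheme with distinct input delays and a rate assigned by the user. Their proof stabilizes an average system and then invokes an averaging theorem. As is customary in this field [2, 4], a low-pass filter is inserted so that such a theorem can be invoked. This raises a basic question: when does a delayed loop with fast random gains have the rate of its average system, and what is its rate otherwise?

Averaging theorems for delay systems [5, 6, 7] give sufficient conditions for equations in which the fast signal is integrated before it reaches the state. For transport systems, an exact criterion is known under arbitrary switching [8], and sufficient mean-square conditions are known under Markov switching [9, 10]. To my knowledge, the limiting rates under fast random boundary gains have not been determined.

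This paper gives three results for linear loops.

1. **A mean-square criterion** (Theorem 1). It covers every loop whose averaged impulse response is an exponentially bounded measure with no mass at zero. It is necessary and sufficient apart from the boundary case.
2. **A replacement for the average system** (Theorem 2). For positive or nondegenerate transport loops, the limiting almost sure rate is the free energy of a polymer on the lattice generated by the delays.
3. **A threshold at four delays** (Theorem 3 and Corollary 1). For those loops, with small noise acting on a simple dominant mode that involves every channel, averaging is exact if and only if four delays are rationally independent.

The mechanism is as follows. A signal can travel around the delay lines along many routes. Two routes read the same noise value whenever their elapsed times agree, however fast the dither is. With $r$ independent delays, the separation between two routes behaves like a random walk in dimension $r-1$, which is transient exactly when $r\ge4$.

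Several ideas come from elsewhere. Theorem 1 resembles the small-gain criteria for white multiplicative noise [11], and the expansion over routes appears in [8]. The dimension threshold for standard polymers is due to [12–15]. Section 3.6 adapts Lacoin's quadratic statistic [15], with size-biasing and coarse-graining as in [16]. Martingale concentration [17] and single-site anti-concentration [18] are known polymer tools. Analogies between delay equations and spatial or growth models appear in physics [19, 20].

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\rho$ the spectral radius. The delays are $0<D_1\le\dots\le D_n$. Write $D=\operatorname{diag}(D_j)$, $x^D(t)=(x_j(t-D_j))_j$ and $E_j=e_je_j^T$. Tori carry normalized Haar measure. Positive constants $c,C$ may change from line to line. For a process $v$,
$$G_\lambda(v)=\int_0^\infty e^{-2\lambda t}\,\mathbb E[v(t)v(t)^T]\,dt,\qquad \|v\|_\lambda^2=\operatorname{tr}G_\lambda(v).$$

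## 2 Stochastic Loops with Distinct Delays

### 2.1 System and Signals

Let $\eta(t)$ be stationary Brownian motion on $\mathbb T^d$, run at speed $\omega$, with filtration $\mathcal F_t$. Its transition density over any time at least $h$ differs from $1$ by at most $\psi(\omega h)$, where $\psi(\tau)\to0$ as $\tau\to\infty$.

In ESC, $d=n$ and the output is
$$y=y^*+\tfrac12(\theta^D-\theta^*)^TH(\theta^D-\theta^*),\qquad H=H^T<0 .$$
I use the standard dither $S=a\sin\eta$ and demodulator $M=(2/a)\sin\eta$, taken componentwise, so that $\mathbb E[MS^T]=I$. (The phases in [3] undergo a further nonlinear transformation.) Here $\eta$ holds the phases as they reach the map. Delaying independent stationary channels separately does not change their joint law.

Put $x=\hat\theta-\theta^*$ and hold the inverse-Hessian estimate at a fixed invertible matrix $\Gamma$. The part of $z=\Gamma My$ that is linear in $x$ is $\Gamma MS^THx^D$, and only this part is retained. It is all of $z$ if $y$ is replaced by half the difference of two outputs with opposite dithers.

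### 2.2 Predictor Feedback and Its High-Gain Version

The predicted error in [3] is $z_i+\int_{t-D_i}^tU_i$, where $\dot x=U$. It is the $i$th entry of $x-A(\eta)x^D$, with
$$A(\eta)=I-\Gamma MS^TH.\tag{1}$$
The finite-gain loop is therefore
$$\dot x_i=\frac{c_i}{s+c_i}\Big\{-k_i\big[x-A(\eta)x^D\big]_i\Big\}.\tag{2}$$
Setting the predicted error to zero gives the high-gain update $\hat\theta=\hat\theta^D-z$, that is,
$$x(t)=A(\eta(t))\,x^D(t),\qquad t\ge0.\tag{3}$$
This is the transport system $\partial_tu_i=\partial_\xi u_i$ on $[0,D_i]$ with boundary condition $u_i(D_i,t)=\sum_jA_{ij}(\eta(t))u_j(0,t)$.

From now on, $A$ in (3) is any matrix of real trigonometric polynomials. Write $\bar A=\mathbb EA$ and $\Xi=A-\bar A$. Initial functions are deterministic, Borel and bounded. Let $\Pi(t)$ be the supremum of $|x(t)|$ over initial functions bounded by $1$, and define
$$\lambda_{\rm as}(\omega)=\limsup_{t\to\infty}\frac{\log\Pi(t)}t,\qquad \lambda_{\rm ms}(\omega)=\inf\{\lambda:\|x\|_\lambda<\infty\text{ for all initial functions}\}.$$
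The statement $\lambda_{\rm as}(\omega)\to\lambda$ means that, for each $\varepsilon>0$ and each sufficiently large $\omega$, $|\lambda_{\rm as}(\omega)-\lambda|\le\varepsilon$ almost surely.

### 2.3 The General Loop and the Delay Lattice

With $v=x^D$, both (2) and (3) take the form
$$v(t)=f(t)+\int_{(0,t]}R(ds)\,\Xi(\eta(t-s))\,v(t-s).\tag{4}$$
Here $f$ and $R$ are the free response and the impulse response of the average system. In (4), $\Xi$ may be any bounded Borel matrix function of mean zero, and $f$ any deterministic, locally bounded Borel function. The matrix measure $R$ on $(0,\infty)$ need only satisfy
$$\lambda_{\rm av}:=\inf\Big\{\lambda:\int e^{-\lambda s}|R|(ds)<\infty\Big\}<+\infty .$$
A Neumann series with a large exponential weight gives a unique solution. It is adapted and has a deterministic bound on each bounded interval. For $\lambda>\lambda_{\rm av}$, define a map on symmetric matrices by summing over the atoms of $R$:
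$$\mathcal L_\lambda X=\sum_s e^{-2\lambda s}R\{s\}\,\Phi(X)\,R\{s\}^T,\qquad \Phi(X)=\mathbb E[\Xi X\Xi^T].$$

Let $\Lambda=\sum_j\mathbb ZD_j\cong\mathbb Z^r$, so $r$ is the largest number of rationally independent delays. Let $\mathcal S\subset\Lambda$ be the set of nonempty sums of delays. It has $O(T^n)$ points below $T$. Take independent uniform variables $\zeta_s\in\mathbb T^d$, $s\in\Lambda$, and put
$$Z(s)=\sum E_{j_1}A(\zeta_{s_1})E_{j_2}\cdots A(\zeta_{s_{m-1}})E_{j_m},\qquad s_l=D_{j_1}+\dots+D_{j_l}.$$
The sum is over all routes $(j_1,\dots,j_m)$ with $s_m=s$. The free energy of this directed polymer is
$$\lambda_*=\limsup_{s\to\infty,\ s\in\mathcal S}\ \frac1s\,\mathbb E\log|Z(s)|.$$

For (3), $R$ is purely atomic and $R\{s\}=\mathbb EZ(s)$. Also $f=\phi+R*\bar A\phi$, where $\phi_j(t)=x_j(t-D_j)\mathbf 1_{t<D_j}$. Thus $\|f\|_\lambda<\infty$ for $\lambda>\lambda_{\rm av}$. Since $f=\phi$ on $[0,D_1)$, some initial function makes $G_\lambda(f)$ positive definite.

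## 3 Stability Analysis

**Theorem 1.** *Consider (4), with $\lambda>\lambda_{\rm av}$ and $\|f\|_\lambda<\infty$.*

*(i) If $\rho(\mathcal L_\lambda)<1$, there are $\omega^*$ and $C$, independent of $f$, such that $\|v\|_\lambda\le C\|f\|_\lambda$ for $\omega\ge\omega^*$. Moreover,*
$$\lim_{\omega\to\infty}\|v-f\|_\lambda^2=\operatorname{tr}\big[\mathcal L_\lambda(I-\mathcal L_\lambda)^{-1}G_\lambda(f)\big].$$

*(ii) If $\rho(\mathcal L_\lambda)>1$ and $G_\lambda(f)\succ0$, then $\|v\|_\lambda=\infty$ for all large $\omega$.*

The remaining results concern (3) and use the following conditions.

- **(P)** All entries of $A$ are strictly positive on $\mathbb T^d$.
- **(N)** For all nonzero $u,w\in\mathbb R^n$, the function $u^TA(\cdot)w$ is nonconstant.
- **(M)** For some $\lambda_0\in\mathbb R$ and some positive diagonal matrix $\Delta$,
$$B:=\Delta\bar Ae^{-\lambda_0D}\Delta^{-1}=pp^T+B',$$
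where $p$ is a unit vector with no zero entry, $B'p=B'^Tp=0$ and $\|B'\|<1$.

Under (M), the noise seen by the dominant mode is $g=p^T\Delta\,\Xi\,e^{-\lambda_0D}\Delta^{-1}p$. Condition (N) implies $g\not\equiv0$.

The ESC matrix (1) always satisfies (N), because $u^TAw-u^Tw$ is a product of two nonzero linear forms in $\sin\eta$. Condition (P) implies (M). Indeed, choose $\lambda_0$ so that the Perron root is $1$, and choose $\Delta$ so that the left and right Perron vectors agree. Perron's theorem for $B^TB$ then gives $\|B'\|<1$.

**Theorem 2.** *Under (P) or (N), $\lambda_*$ is finite, $\lambda_{\rm as}(\omega)\to\lambda_*$, and $\liminf_{\omega\to\infty}\lambda_{\rm ms}(\omega)\ge\lambda_*$.*

**Theorem 3.** *Assume (M), and either (P) or (N). Then $\lambda_{\rm av}=\lambda_0$.*

*(i) If $r\ge4$, there is $\sigma_0>0$, depending only on $\bar A$ and $D$, such that $\sup\|\Xi\|<\sigma_0$ implies*
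$$\lim_{\omega\to\infty}\lambda_{\rm as}(\omega)=\lambda_{\rm av}=\lim_{\omega\to\infty}\lambda_{\rm ms}(\omega).$$

*(ii) If $r\le3$ and $g\not\equiv0$, then $\lim\lambda_{\rm ms}(\omega)$ exists and exceeds $\lambda_{\rm av}$, however small the noise is. If (P) holds, then also $\lim\lambda_{\rm as}(\omega)<\lambda_{\rm av}$.*

**Corollary 1.** *Consider the ESC loop (1), (3) with the gradient step $\Gamma=-\kappa I$. Assume that the largest eigenvalue of $D^{-1/2}HD^{-1/2}$ is simple and that its eigenvector has no zero entry, as holds for generic $H$. For every sufficiently small $\kappa>0$:*

- *if $r\ge4$, both exponents converge to $\lambda_{\rm av}$;*
- *if $r\le3$, then $\lim\lambda_{\rm ms}(\omega)>\lambda_{\rm av}$.*

Sections 3.1–3.7 contain the proofs.

### 3.1 Mean-Square Averaging: Proof of Theorem 1

Multiplying by exponential weights reduces the problem to $\lambda=0$. Write $G=G_0$ and $\mathcal L=\mathcal L_0$. Let $v_T=v\mathbf 1_{[0,T]}$, allowing $T=\infty$ when $\|v\|_0<\infty$. Put $h=\omega^{-1/2}$ and
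$$u=\mathbf 1_{[0,T]}\big(f+R|_{[h,\infty)}*\Xi v_T\big).$$
Then $u(t)$ is $\mathcal F_{t-h}$-measurable and $\|u-v_T\|_0\le C|R|((0,h))\,\|v_T\|_0$.

Let $w=\Xi u$, extended by zero to negative times, and let $K(\tau)=\int\mathbb E[w(t+\tau)w(t)^T]dt$. Always $|K(\tau)|\le C\|u\|_0^2$. Conditioning at time $h$ before the later factor gives
$$|K(0)-\Phi(G(u))|+\sup_{|\tau|\ge h}|K(\tau)|\le C\psi(\omega h)\|u\|_0^2,\qquad \|\mathbb Ew\|_0\le C\psi(\omega h)\|u\|_0 .$$
Now $G(R*w)=\iint R(ds)K(s'-s)R(ds')^T$. Only atoms contribute on the diagonal, and $(|R|\otimes|R|)\{0<|s-s'|<h\}\to0$. The cross terms with $f$ involve only $\mathbb Ew$. Hence
$$G(R*\Xi v_T)=\mathcal LG(v_T)+\mathcal E_1,\qquad G(f+R*\Xi v_T)=G(f)+\mathcal LG(v_T)+\mathcal E_2.\tag{5}$$
Here $|\mathcal E_i|\le\varepsilon_\omega(\|f\|_0^2+\|v_T\|_0^2)$, where $\varepsilon_\omega\to0$ independently of $T$ and $f$.

(i) The process $f+R*\Xi v_T$ equals $v$ on $[0,T]$. So $(I-\mathcal L)G(v_T)\preceq G(f)+\mathcal E_2$. Apply the order-preserving map $(I-\mathcal L)^{-1}=\sum_m\mathcal L^m$, take traces, and absorb the error. Letting $T\to\infty$ gives the bound. The limit follows from (5) with $T=\infty$.

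(ii) The function $\det(I-\mathcal L_\lambda)$ is analytic in $\lambda$ and tends to $1$ at $+\infty$. After increasing $\lambda$ slightly and renormalizing, we may assume that $I-\mathcal L$ is invertible and still $\rho(\mathcal L)>1$. Suppose $\|v\|_0<\infty$ along a sequence $\omega\to\infty$. By (5), $G(v)$ converges to some $X\succeq0$ with $X=G(f)+\mathcal LX$. Then $X\succ0$ and $\mathcal LX\preceq(1-c)X$. This forces $\rho(\mathcal L)<1$, a contradiction. ∎

### 3.2 Control of Cancellations

For trigonometric polynomials $F\not\equiv0$ of bounded degree on a fixed torus, there are $q_0\in(0,1)$ and $C$ such that
$$\mathbb E|F|^{-q}\le C(\sup|F|)^{-q},\qquad 0<q\le q_0.\tag{6}$$
In one variable, factor $|F|=|c_0|\prod_l|e^{i\eta}-\alpha_l|$. Then $\sup|F|\le|c_0|\prod_l(1+|\alpha_l|)$. The expectation of $\big(|e^{i\eta}-\alpha|/(1+|\alpha|)\big)^{-1/2}$ is bounded in $\alpha\in\mathbb C$, so Hölder's inequality gives (6). In several variables, integrate one coordinate at a time, replacing it by the corresponding coordinate of a maximizer of $|F|$.

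Under (N), compactness bounds the oscillation of $u^TAw$ below by $c|u||w|$. Hence, for every $b\in\mathbb R$,
$$\mathbb E|b+u^TA(\zeta)w|^{-q}\le C(|u||w|)^{-q},\qquad 0<q\le q_0.\tag{7}$$
Under (P), (7) holds trivially when $b,u,w\ge0$, which is the only case needed.

**Lemma 1.** *For all large $s\in\mathcal S$ with $Z(s)\not\equiv0$, and all $|q|\le s^{-1/2}$,*
$$\mathbb E|Z(s)|^q\le\exp\big(q\,\mathbb E\log|Z(s)|+C\log^2s\big).$$

*Proof.* By (6), $\log|Z(s)|$ is integrable. Divide $(0,s]$ into $O(s)$ slabs $((l-1)D_1,lD_1]$. A route has at most one site in each slab. With the variables outside slab $l$ fixed, we can therefore write
$$Z(s)=Z_0+\sum_zZ_z(\zeta_z).$$
There are $m\le Cs^n$ summands, each a mean-zero trigonometric polynomial of bounded degree. Put $N_l=|Z_0|+\sum_z\sup|Z_z|$ and $Y_l=\log(N_l/|Z(s)|)\ge0$.

If $|Z_0|\ge2N_l/3$, then $Y_l\le\log3$. Otherwise some $z$ has $\sup|Z_z|\ge N_l/(3m)$. In that case $\sup_{\zeta_z}|Z(s)|\ge N_l/(6m)$, whatever the other variables are. Applying (6) to one entry shows that, in both cases, the mean of $e^{q_0Y_l}$ over slab $l$ is at most $s^C$.

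Let $\mathcal G_l$ be generated by the first $l$ slabs, and let $\bar Y_l=\mathbb E[Y_l|\mathcal G_l]$. Since $N_l$ does not depend on slab $l$, the martingale differences of $\log|Z(s)|$ are $d_l=\mathbb E[\bar Y_l|\mathcal G_{l-1}]-\bar Y_l$. By Jensen's inequality, $\mathbb E[e^{\bar Y_l/L}|\mathcal G_{l-1}]\le2$ for $L=C\log s$. Thus $\mathbb E[e^{|d_l|/L}|\mathcal G_{l-1}]\le4$.

For $|q|L\le1$ we have $e^{qd}\le1+qd+q^2L^2e^{|d|/L}$. So $\mathbb E[e^{qd_l}|\mathcal G_{l-1}]\le e^{4q^2L^2}$. Multiplying over the slabs proves the lemma. ∎

### 3.3 The Almost Sure Exponent: Proof of Theorem 2

Counting routes gives $\lambda_*<\infty$. The only part of $Z(s+D_1)$ that involves $\zeta_s$ is $Z(s)A(\zeta_s)\sum_{j:D_j=D_1}E_j$. Apply (7) with $u$ the largest row of $Z(s)$ and $w=e_1$. Jensen's inequality gives $\mathbb E\log|Z(s+D_1)|\ge\mathbb E\log|Z(s)|-C$, so $\lambda_*>-\infty$.

Fix $T>D_n$. Iterating (3) gives, for $t\ge T$,
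$$x(t)=\sum_{s\in\mathcal S,\ s\le T}\ \sum_{j:\,s+D_j>T}K_t(s)E_j\,x(t-s-D_j).\tag{8}$$
Here $K_t(s)$ is $A(\zeta_0)Z(s)A(\zeta_s)$ evaluated at $\zeta_z=\eta(t-z)$. Let $T'$ be the first point of $\mathcal S$ above $T$. The values of $x$ on the right of (8) are $\mathcal F_{t-T'}$-measurable.

The finitely many points of $\{0\}\cup(\mathcal S\cap(0,T'])$ have a positive minimum gap. By the Markov property, for large $\omega$,
$$\text{given }\mathcal F_{t-T'},\text{ the variables }\eta(t-z)\text{ in (8) have joint density at most }2.\tag{9}$$

*Upper bound.* Fix $\varepsilon>0$. Put $q=T^{-1/2}$, $\ell=\omega^{-2}$ and $\bar\Pi(t)=\sup_{0\le\tau\le\ell}\Pi(t-\tau)$. We have
$$\sup_{0\le\tau\le\ell}|K_{t-\tau}(s)|\le|K_t(s)|+C_TO_t,$$
where $O_t$ is the largest oscillation of $\eta$ on the intervals $[t-z-\ell,t-z]$ at the sites $z$ in (8). For large $\omega$, $O_t$ is independent of $\mathcal F_{t-T'}$. Also $\mathbb EO_t^q\to0$, uniformly in $t$.

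Use (8), (9), Lemma 1 and subadditivity of the $q$th power. Since $\log^2T=o(qT)$, taking first $T$ and then $\omega$ large gives
$$\mathbb E\bar\Pi(t)^q\le e^{qT(\lambda_*+\varepsilon/2)}\sup_{T<\tau\le T+D_n}\mathbb E\bar\Pi(t-\tau)^q,\qquad t\ge T+1.$$
For $T$ large, induction yields $\mathbb E\bar\Pi(t)^q\le Ce^{q(\lambda_*+\varepsilon)t}$. Markov's inequality and Borel–Cantelli along $t\in\ell\mathbb N$ give $\lambda_{\rm as}(\omega)\le\lambda_*+\varepsilon$ almost surely.

*Lower bound.* Take a constant initial function with positive entries. Choose a large $s\in\mathcal S$ with $\mathbb E\log|Z(s)|\ge(\lambda_*-\varepsilon/4)s$. Put $T=s$ and $q=s^{-1/2}$. By (8),
$$x_1(t)=b+e_1^TA(\zeta_0)Z(s)A(\zeta_s)\,x^D(t-s),$$
where $b$ does not involve $\zeta_s$. Use (9), and then apply (7) first in $\zeta_s$ and next in $\zeta_0$. With Lemma 1 this gives
$$\mathbb E|x_1(t)|^{-q}\le C\,\mathbb E|Z(s)|^{-q}\;\mathbb E|x^D(t-s)|^{-q}\le e^{-qs(\lambda_*-\varepsilon/2)}\,\mathbb E|x_1(t-s-D_1)|^{-q}.$$
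Conditioning (3) on $\mathcal F_{t-D_1}$ similarly gives $\mathbb E|x_1(t)|^{-q}\le C\,\mathbb E|x_1(t-D_1)|^{-q}$. So these moments are bounded on bounded intervals, and induction yields
$$\mathbb E|x_1(t)|^{-q}\le Ce^{-q(\lambda_*-\varepsilon)t}.$$
Borel–Cantelli along the integers gives $\lambda_{\rm as}(\omega)\ge\lambda_*-\varepsilon$. Jensen's inequality gives $\mathbb E|x_1(t)|^2\ge ce^{2(\lambda_*-\varepsilon)t}$, and hence $\lambda_{\rm ms}(\omega)\ge\lambda_*-\varepsilon$. ∎

### 3.4 The Average System on the Delay Lattice

Assume (M). Replacing $x$ by $e^{-\lambda_0t}\Delta x$ shifts every exponent by $-\lambda_0$. We may therefore take $\lambda_0=0$ and $\bar A=B$.

Let $[s]\in\mathbb Z^r$ be the coordinates of $s$ in a basis of $\Lambda$. For $\xi\in\mathbb T^r=(-\pi,\pi]^r$, put
$$U_\xi=\operatorname{diag}\big(e^{i\xi\cdot[D_j]}\big),\qquad \nu=\sum_jp_j^2[D_j],\qquad \gamma=1-\|B'\|.$$
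The linear functional that sends $[s]$ to $s$ sends $\nu$ to $\bar D:=\sum_jp_j^2D_j\ge D_1$. So $\nu$ is bounded away from zero.

**Lemma 2.** *With $C$ depending only on $D$, the basis and a lower bound on $\min_j|p_j|$,*
$$\|(I-BU_\xi)^{-1}\|\le\frac{C}{\gamma\,(|\xi\cdot\nu|+|\xi|^2)},\qquad\xi\ne0.$$

*Proof.* Write $U=U_\xi$, so that $I-BU=(U^*-B)U$. Let $w=\alpha p+w'$ be a complex unit vector with $w'\perp p$, and let $\varepsilon=|(U^*-B)w|$. We must show $|\xi\cdot\nu|+|\xi|^2\le C\varepsilon/\gamma$. We may assume $\varepsilon\le\gamma/4$.

From $(1-\varepsilon)^2\le|Bw|^2\le1-\gamma|w'|^2$ we get $|w'|^2\le2\varepsilon/\gamma$ and $|\alpha|^2\ge1/2$. Next,
$$\alpha(U^*-I)p=(U^*-B)w-(I-B)w'-(U^*-I)w'.$$
Taking norms gives $\|U-I\|^2\le C\varepsilon/\gamma$. Multiplying the identity by $p^T$, and using $p^T(I-B)=0$, then gives $|p^T(U^*-I)p|\le C\varepsilon/\gamma$.

The delays generate $\Lambda$, so $\|U-I\|\ge c|\xi|$. Also $p^T(U^*-I)p=-i\,\xi\cdot\nu+O(|\xi|^2)$. The claim follows. ∎

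Integrating first in the direction $\nu$ shows that, for $q>1$,
$$\int_{\mathbb T^r}(|\xi\cdot\nu|+|\xi|^2)^{-q}d\xi<\infty\iff q<\frac{r+1}2.\tag{10}$$

For $\lambda>0$, put $V=e^{-\lambda D}U_\xi$ and $\hat R_\lambda(\xi)=V(I-BV)^{-1}$. The Neumann series converges uniformly, and the Fourier coefficients of $\hat R_\lambda$ are $e^{-\lambda s}R\{s\}$. These coefficients are bounded for every $\lambda>0$, and $\mathcal S$ has polynomial growth. Hence $\lambda_{\rm av}\le0$. On the other hand,
$$\sum_s|R\{s\}|=\infty.\tag{11}$$
Otherwise we would have $(I-B)\sum_sR\{s\}=I$, although $I-B$ is singular. Thus $\lambda_{\rm av}=0$.

### 3.5 The Second-Moment Threshold

**Four or more independent delays.** Let $\sigma=\sup\|\Xi\|$ in the normalized coordinates. I first show that the conclusion of Theorem 3(i) follows from
$$\sigma^2\sum_s|R\{s\}|^2<1.\tag{12}$$
Taking traces gives $\rho(\mathcal L_\lambda)<1$ for all $\lambda>0$. By Theorem 1, $\limsup\lambda_{\rm ms}(\omega)\le0$. By Theorem 2, it remains to prove $\lambda_*\ge0$.

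Write $A=\bar A+\Xi$ along each route and group the terms by the last factor $\Xi$:
$$Z(s)=R\{s\}+\sum_{s'<s}Z(s')\,\Xi(\zeta_{s'})\,R\{s-s'\}.$$
The terms of the sum are martingale differences, so
$$\mathbb E|Z(s)|^2\le|R\{s\}|^2+\sigma^2\sum_{s'<s}\mathbb E|Z(s')|^2\,|R\{s-s'\}|^2 .$$
Summing over $s\le T$ and using (12) gives $\sup_s\mathbb E|Z(s)|^2<\infty$.

By (11), there are arbitrarily large $s$ with $\mathbb E|Z(s)|\ge|R\{s\}|\ge s^{-n-1}$. For these, the Paley–Zygmund inequality gives $\mathbb P(|Z(s)|\ge s^{-n-1}/2)\ge cs^{-2n-2}$. Lemma 1 with $q=s^{-1/2}$ then gives $\mathbb E\log|Z(s)|\ge-C\sqrt s\log^2s$. So $\lambda_*\ge0$.

To verify (12), let $0<\beta<1$. For a contraction $Q$ and a unit vector $w$,
$$|w-Qw|\le|w-\beta Qw|+(1-\beta)\le2|w-\beta Qw|.$$
Thus $\|(I-\beta BU_\xi)^{-1}\|\le2\|(I-BU_\xi)^{-1}\|$. As $\beta\uparrow1$, the Fourier coefficients of $U_\xi(I-\beta BU_\xi)^{-1}$ tend to $R\{s\}$. Parseval's identity and Fatou's lemma give
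$$\sum_s|R\{s\}|^2\le4n\int\|(I-BU_\xi)^{-1}\|^2d\xi.\tag{13}$$
For $r\ge4$ this is finite, by Lemma 2 and (10). Theorem 3(i) follows.

**At most three independent delays.** Put $\chi_\lambda(\xi)=\det(I-BV)$. By Lemma 2, $\chi_0$ vanishes only at $\xi=0$. We have $\operatorname{adj}(I-B)=c_0pp^T$ with $c_0=\det(I-B')\ne0$. Differentiating the determinant gives $\chi_0(\xi)=-ic_0\,\xi\cdot\nu+O(|\xi|^2)$.

By (10) and Fatou's lemma, $m_\lambda:=\int|\chi_\lambda|^{-2}\to\infty$ as $\lambda\downarrow0$. The probability densities $|\chi_\lambda|^{-2}/m_\lambda$ therefore concentrate at $0$. By Parseval's identity and Cramer's rule,
$$m_\lambda^{-1}\mathcal L_\lambda X=m_\lambda^{-1}\int\hat R_\lambda\Phi(X)\hat R_\lambda^*\,d\xi\ \longrightarrow\ c_0^2\,\big(p^T\Phi(X)p\big)\,pp^T.$$
The limit map has the eigenvalue $c_0^2\,\mathbb Eg^2>0$. Hence $\rho(\mathcal L_\lambda)\to\infty$ as $\lambda\downarrow0$.

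This spectral radius is continuous in $\lambda$, and order preservation gives $\rho(\mathcal L_{\lambda+\delta})\le e^{-2\delta D_1}\rho(\mathcal L_\lambda)$ for $\delta>0$. So it crosses $1$ at a unique $\lambda_\sharp>0$. Theorem 1 gives $\lambda_{\rm ms}(\omega)\to\lambda_\sharp$. This is the first assertion of Theorem 3(ii).

### 3.6 Faster Almost Sure Decay with at Most Three Independent Delays

Assume (P), $r\le3$ and $b:=\mathbb Eg^2>0$. By Theorem 2, it suffices to show $\lambda_*<0$.

*Step 1: the random walk.* We may take $p>0$. Replace $A_{ij}$ by $A_{ij}p_j/p_i$. Then $\bar A$ is a positive stochastic matrix with invariant law $\pi_i=p_i^2$, and $g=\sum_{ij}\pi_iA_{ij}-1$.

Give the step $(z,i)\to(z+D_j,j)$ the weight $A_{ij}(\zeta_z)$. Then $Z(s)_{ij}$ is the total weight of the paths from $(D_i,i)$ to $(s,j)$. The mean weights define a Markov chain $(\tau_m,J_m)$.

Let $z^\perp\in\mathbb R^{r-1}\subset\mathbb R^2$ be the image of $[z]$ under a fixed linear map with kernel $\mathbb R\nu$. The points $(z,z^\perp)$ form a lattice in $\mathbb R^r$. For $\varrho\ge1$, at most $C\varrho^2$ of them have $z$ in a given unit interval and $z^\perp$ in a given disc of radius $\varrho$. This is where $r\le3$ is used.

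By the Poisson equation for $J$, a centered additive functional of $J$ is a martingale with bounded increments plus a bounded term. Azuma's inequality gives
$$\mathbb P\Big(\max_{k\le m}\big(|\tau_k^\perp-\tau_0^\perp|+|\tau_k-\tau_0-k\bar D|\big)\ge\varrho\sqrt m\Big)\le Ce^{-c\varrho^2}.\tag{14}$$

*Step 2: coarse-graining.* For large $T$, $l\ge0$ and $y\in\mathbb Z^2$, define the cell
$$\mathcal C_{l,y}=\{(z,i):\ lT\le z\le lT+D_n,\ z^\perp\in\sqrt T\,(y+[0,1)^2)\}.$$
Let $\mu$ be a probability measure on this cell. Let $W(\mu)$ be the total weight of the paths started from $\mu$ and stopped on first reaching $z\ge(l+1)T$. Let $W(\mu,y')$ be the part that ends in $\mathcal C_{l+1,y'}$. These weights involve only the $\zeta_z$ with $lT\le z<(l+1)T$. We have $\mathbb EW(\mu)=1$ and, by (14), $\mathbb EW(\mu,y')\le Ce^{-c|y'-y|^2}$.

Step 3 proves that
$$\varepsilon_T:=\sup_{l,y,\mu}\mathbb EW(\mu)^{1/2}\to0\qquad(T\to\infty).\tag{15}$$
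Given this, fix $T$ so large that
$$\sum_{y\in\mathbb Z^2}\min\big\{\varepsilon_T,\ (Ce^{-c|y|^2})^{1/2}\big\}\le\tfrac12 .$$
Let $W_L$ be the weight of the paths from $(D_i,i)$ stopped on first reaching $z\ge LT$. Split $W_L$ according to the cells at which the paths cross $T,2T,\dots,LT$. Each piece is a product $\prod_lW(\mu_l,y_{l+1})$, where $\mu_l$ is a normalized endpoint law determined by the earlier layers. Subadditivity of the square root and successive conditioning give $\mathbb EW_L^{1/2}\le2^{-L}$.

For $LT+D_n\le s\le(L+1)T+D_n$ we have $Z(s)_{ij}\le C_TW_L$. Jensen's inequality gives $\lambda_*\le-2(\log2)/T<0$.

*Step 3: proof of (15).* All estimates below are uniform in $l,y,\mu$. Let $\tilde{\mathbb P}=W(\mu)\mathbb P$. For any event $\mathcal A$, Cauchy–Schwarz gives
$$\mathbb EW(\mu)^{1/2}\le\mathbb P(\mathcal A)^{1/2}+\tilde{\mathbb P}(\mathcal A^c)^{1/2}.\tag{16}$$
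On the layer, $\tilde{\mathbb P}$ can be sampled as follows. Run the chain $(\tau_m,J_m)$ from $\mu$. Given the chain, draw $\zeta_{\tau_m}$ with density $A_{J_mJ_{m+1}}/\bar A_{J_mJ_{m+1}}$ and draw the other variables uniformly, all independently. Continuing this rule beyond the layer does not change the law on the layer.

Put $\alpha=(\log T)^{1/8}$, and define
$$\mathcal B=\{z\in\Lambda:\ lT\le z<(l+1)T,\ |z^\perp-\sqrt Ty|\le\alpha\sqrt T\},$$
$$F(z)=z^{-1}\mathbf 1\{z\ge D_1,\ |z^\perp|\le\alpha\sqrt z\},\qquad X=\sum_{z,z'\in\mathcal B}F(z'-z)\,g(\zeta_z)\,g(\zeta_{z'}).$$
The counting bound of Step 1 gives
$$\#\mathcal B\le C\alpha^2T^2,\qquad\sum_{z\le T}F(z)\le C\alpha^2T,\qquad\sum_{z\le T}F(z)^2\le C\alpha^2\log T.$$
Under $\mathbb P$, the terms of $X$ are orthogonal. Hence
$$\mathbb EX^2\le C\alpha^4T^2\log T=o(T^2\log^2T).\tag{17}$$

Under $\tilde{\mathbb P}$, write $X=X_0+X_1+X_2$ according to how many of $z,z'$ lie on the chain. The bound (17) holds for $X_0$.

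Given the chain and its variables, $X_1=\sum_zc_zg(\zeta_z)$, summed over the sites off the chain. The points $\tau_m$ are $D_1$-separated, so $\max_z|c_z|\le C\log T$. Also $\sum_z|c_z|\le C\alpha^2T^2$. Hence (17) holds for $X_1$ too.

For $X_2$, put $h_m=g(\zeta_{\tau_m})$ and $N=\lfloor T/\bar D\rfloor$. By (14), with probability tending to one, the chain has $N+O(T^{2/3})$ points in the layer and all of them lie in $\mathcal B$. Each index contributes $O(\log T)$. On this event,
$$X_2=\sum_{0\le m<m'<N}F(\tau_{m'}-\tau_m)\,h_mh_{m'}+O(T^{2/3}\log T).$$
With $k=m'-m$, the bound (14) and $\tau_{m'}-\tau_m\ge kD_1$ give
$$\tilde{\mathbb E}\Big|F(\tau_{m'}-\tau_m)-\frac1{k\bar D}\Big|\le C\big(k^{-1}e^{-c\alpha^2}+k^{-3/2}\big).$$
Replacing $F$ by $1/(k\bar D)$ in the sum therefore costs $o(T\log T)$ in $L^1$.

When $J_m$ has law $\pi$, the mean of $h_m$ is $\mathbb E[g\sum_{ij}\pi_iA_{ij}]=\mathbb E[g(1+g)]=b$. Geometric mixing of $J$ gives
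$$|\tilde{\mathbb E}(h_m-b)(h_{m'}-b)|\le Ce^{-c|m-m'|}.$$
Thus $\sum_{m'>m}(h_{m'}-b)/(m'-m)$ and $\sum_{m<m'}(h_m-b)/(m'-m)$ are bounded in $L^2$, uniformly in the fixed index. Since $h_mh_{m'}-b^2=h_m(h_{m'}-b)+b(h_m-b)$, replacing $h_mh_{m'}$ by $b^2$ costs $O(T)$ in $L^1$.

It follows that $X/(T\log T)$ tends to $b^2/\bar D^2$ in $\tilde{\mathbb P}$-probability. By (17), it tends to $0$ in $\mathbb P$-probability. Taking $\mathcal A=\{X\ge b^2T\log T/(2\bar D^2)\}$ in (16) proves (15). This completes the proof of Theorem 3. ∎

### 3.7 The Extremum Seeking Loop: Proof of Corollary 1

Here $\bar A=I+\kappa H$, and (N) holds. Let $\mu_0$ be the largest eigenvalue of $D^{-1/2}HD^{-1/2}$. Then $H-\mu_0D\preceq0$, and its kernel is spanned by a vector with no zero entry.

For bounded $\mu$, the largest eigenvalue of $e^{-\kappa\mu D/2}\bar Ae^{-\kappa\mu D/2}$ is
$$1+\kappa\lambda_{\max}(H-\mu D)+O(\kappa^2).$$
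The coefficient of $\kappa$ changes sign at $\mu_0$. So this eigenvalue equals $1$ at some $\mu=\mu_0+o(1)$. Take $\lambda_0=\kappa\mu$ and $\Delta=e^{-\lambda_0D/2}$. Then $B$ is symmetric and
$$B=I+\kappa(H-\mu_0D)+o(\kappa).$$
For small $\kappa$, (M) therefore holds with $\gamma\ge c\kappa$, $\min_j|p_j|\ge c$ and $\sigma\le C\kappa$. The case $r\le3$ is Theorem 3(ii).

For $r\ge4$, the matrix $\bar A$ depends on $\kappa$, so (12) must be checked directly. By (13),
$$\sigma^2\sum_s|R\{s\}|^2\le C\int\|\kappa(I-BU_\xi)^{-1}\|^2d\xi .$$
For almost every $\xi$, $I-U_\xi$ is invertible, so the integrand tends to $0$ with $\kappa$. Lemma 2 and (10) with $q=9/4$ bound the integrand in $L^{9/8}$, uniformly in $\kappa$. The integral thus tends to $0$, and (12) holds for small $\kappa$. ∎

## 4 Examples

### 4.1 Finite Gain, with or without the Filter

The averaged impulse response of (2) is absolutely continuous, so $\mathcal L_\lambda=0$. This remains true when $c_i/(s+c_i)$ is replaced by $1$. By Theorem 1, the linear loop attains every exponent $\lambda>\lambda_{\rm av}$ for large $\omega$, and $\|v-f\|_\lambda\to0$ on the infinite horizon. For $\Gamma=H^{-1}$ and no filter, $\lambda_{\rm av}=-\min_ik_i$. The integrator alone justifies averaging in this loop.

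### 4.2 High-Gain Newton Loop: Equal and Distinct Delays

Take $\Gamma=H^{-1}$ in (1), (3). Then $\bar A=0$, so the average system reaches the optimum in finite time.

With equal delays, $w=Hx$ satisfies $w=(I-MS^T)w^D$. The true exponents are then independent of $H$.

With rationally independent delays, the only route to $mD_i$ stays in channel $i$. Hence, by (6) and Jensen's inequality,
$$\lambda_*\ \ge\ \frac{\mathbb E\log|A_{ii}|}{D_i}\ \ge\ \frac1{D_i}\log\big(c\,|H^{-1}e_i|\,|He_i|\big),$$
where $c>0$ depends only on $n$. The right side tends to infinity as $\delta\downarrow0$ for
$$H=-\begin{pmatrix}1&1-\delta\\1-\delta&1\end{pmatrix}.$$
So distinct delays can make this loop diverge almost surely, at an arbitrarily large rate, for every sufficiently fast dither.

### 4.3 Three versus Four Independent Delays

Let $n=4$ and $A=(1+\sigma\sin\eta_1)P$, where $P$ is a positive stochastic matrix and $0<\sigma<1$. Then $\lambda_{\rm av}=0$ for all delays.

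- For delays $1,\sqrt2,\sqrt3,\sqrt5$ and small $\sigma$, both exponents tend to $0$.
- For delays $1,\sqrt2,\sqrt3,1+\sqrt2$, every such $\sigma$ and all large $\omega$, the system decays exponentially almost surely and is exponentially unstable in mean square.

Replacing $A$ by $Ae^{\pm\varepsilon D}$ shifts all exponents by $\pm\varepsilon$. In the second case, for small $\varepsilon$, averaging therefore gives the wrong verdict on stability as well as the wrong rate.

## 5 Conclusion

For linear stochastic loops, the atoms of the averaged impulse response decide whether averaging preserves a mean-square rate. Finite-gain predictors have none. For positive or nondegenerate transport loops, a directed polymer gives the limiting almost sure rate. Under (M), with small noise that excites the dominant mode, the average system gives both rates exactly when at least four delays are rationally independent, and only then.

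**Future Directions:** The results do not cover the nonlinear terms of ESC, the Riccati update of $\Gamma$, or the boundary case $\rho(\mathcal L_\lambda)=1$. For $r\le3$, the strict inequality $\lambda_*<\lambda_{\rm av}$ is proved only under (P). For the signed loop of Corollary 1, the failure of averaging is proved in mean square, and its almost sure counterpart remains open.
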